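# Isometric Online PCA with Polylogarithmic Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online PCA, each column $x_t\in\mathbb R^d$ of a matrix $X$ must be mapped irrevocably to a column $y_t\in\mathbb R^\ell$ of $Y$. We ask that an isometric copy of $Y$ approximate $X$ in spectral norm. The copy lies in $\mathbb R^{d+\ell}$, with $X$ padded by zeros. Given a bound $\Delta\ge\sigma_{k+1}^2(X)$, we achieve squared error $(1+\varepsilon)\Delta$ deterministically with $\ell=O(k\log^2(\log(4k)/\varepsilon))$. With no such bound, we achieve squared error $O(\sigma_{k+1}^2)$ deterministically with $\ell=O(k)$. Neither dimension depends on $d$, the length of the stream or its condition number. We also show that without the bound, deterministic algorithms need $\ell=\Omega(k/\varepsilon)$ for relative error $\varepsilon$ when $d$ is large. Knowing the noise level therefore improves the dependence on $\varepsilon$ exponentially. The results concern the target dimension only: the algorithms store their history and use exact real arithmetic.

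**Keywords:** Online, PCA, Spectral Norm, Isometric Embedding, Dimension Reduction

## 1. Introduction

PCA is often applied before a geometric task, such as clustering, which then works with the reduced vectors alone. Those vectors must retain the geometry of the data. For $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^{\ell\times n}$ define

$$\operatorname{dist}(X,Y)=\max_{\|z\|=1}\big|\,\|Xz\|-\|Yz\|\,\big| .$$

Lemma 1 shows that this is exactly the spectral error of the best isometric registration of $Y$ to $X$ in $\mathbb R^{d+\ell}$. It also bounds the reconstruction error $\|X-(XY^+)Y\|$ from above. Here $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $\sigma_i$ is the $i$'th singular value of $X$.

Offline PCA attains distance $\sigma_{k+1}$ with $k$ coordinates. We study how many coordinates an online algorithm needs to approach this value.

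### 1.1. Online PCA with Frobenius and Spectral Norm Bounds

For the Frobenius norm and unrestricted linear reconstruction, a random projection to $O(k/\varepsilon)$ dimensions gives relative error $\varepsilon$ (Sarlós, 2006; Clarkson and Woodruff, 2009). Boutsidis et al. (2015) required an isometry and obtained additive error $\varepsilon\|X\|_F^2$. Bhaskara et al. (2019) obtained relative Frobenius error in dimension $k/\varepsilon^2$ times a polylogarithm of $n$ and the condition number; see also Braverman et al. (2020).

Karnin and Liberty (2015) introduced the spectral problem in two settings.

- In the *fixed error* setting, a target $\Delta=\sigma_{k+1}^2+\varepsilon\sigma_1^2$ is given. They nearly attain it in dimension $O(k/\varepsilon)$.
- In the *adaptive error* setting no target is given. They obtain $\sigma_{k+1}^2+O(\varepsilon\sigma_1^2)$ in dimension $O(k\log n/\varepsilon^2)$.

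Both bounds assume that individual columns are small. For relative error $\varepsilon$, the first dimension bound becomes $O(k\sigma_1^2/(\varepsilon\sigma_{k+1}^2))$.

The Schur method of van der Veen (1996) computes updatable low rank approximations with a prescribed spectral error, but imposes no isometry. Other related models measure regret (Warmuth and Kuzmin, 2008; Buzaglo et al., 2026), memory (Price and Xun, 2024) or subspace recourse (Woodruff and Zhou, 2026).

### 1.2. Our Contribution: Relative Spectral Error in Few Dimensions

We prove three results.

1. **Fixed error (Theorem 14).** Given $k$, $\varepsilon$ and $\Delta\ge\sigma_{k+1}^2$, a deterministic algorithm achieves $\operatorname{dist}(X,Y)^2\le(1+\varepsilon)\Delta$ in dimension $O(k\log^2(\log(4k)/\varepsilon))$.
2. **Adaptive error (Theorem 7).** Given only $k$, a deterministic algorithm achieves $\operatorname{dist}(X,Y)=O(\sigma_{k+1})$ in dimension $O(k)$. Inputs of rank $k$ show that this order is optimal.
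3. **Separation (Theorem 15).** For large $d$, a deterministic algorithm that achieves $(1+\varepsilon)\sigma_{k+1}$ without knowing $\Delta$ needs dimension $\Omega(k/\varepsilon)$.

In the parameters of Karnin and Liberty, and with $k$ and $\varepsilon$ known, the first result meets their target with $k/\varepsilon$ replaced by $k\log^2(\log(4k)/\varepsilon)$. Their isometry maps into $\mathbb R^d$. Ours does so if $\operatorname{rank}X\le d-\ell$, or at the price of a factor 2 in the distance if $\ell\le d$. We make no claims about running time or memory.

Their algorithm commits to a direction as soon as its energy reaches the threshold. We postpone this until the energy exceeds the threshold by a constant factor. Meanwhile, a few extra coordinates of small norm repair the excess. Section 3 carries this out for streams of bounded norm. Section 4 removes the norm bound, using the constant factor algorithm of Section 2 as a subroutine.

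### 1.3. Isometries, Kernels and Splitting

The proof of the first lemma combines a minimax argument, as in Kretschmann et al. (2008), with the optimal measurement of Fuchs and Caves (1995).

**Lemma 1** *We have $\operatorname{dist}(X,Y)\le\delta$ if and only if some isometry $\Phi\in\mathbb R^{(d+\ell)\times\ell}$ satisfies $\|\binom X0-\Phi Y\|\le\delta$. In that case some contraction $C$ satisfies $\|X-CY\|\le\delta$. If $\ell\le d$, some isometry $U\in\mathbb R^{d\times\ell}$ satisfies $\|X-UY\|\le2\delta$.*

**Proof** The "if" direction is the triangle inequality. For the converse, stack a contraction $C$ above $(I-C^TC)^{1/2}$ to form $\Phi$. We need
$$X^TX+Y^TY-X^TCY-Y^TC^TX\preceq\delta^2I.$$
By the minimax theorem, it suffices to show for every square $Z$ with $\|Z\|_F=1$ that
$$\operatorname{tr}A+\operatorname{tr}B-2\|A^{1/2}B^{1/2}\|_*\le\delta^2,\qquad A=Z^TX^TXZ,\quad B=Z^TY^TYZ.$$
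If $A\succ0$, let $G=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$, so that $B=GAG$. An orthonormal eigenbasis $u_i$ of $G$ satisfies
$$\sum_i(u_i^TAu_i)^{1/2}(u_i^TBu_i)^{1/2}=\operatorname{tr}GA=\|A^{1/2}B^{1/2}\|_*.$$
By compactness, a basis for which the outer terms agree also exists for singular $A$. The quantity to be bounded thus equals $\sum_i(\|XZu_i\|-\|YZu_i\|)^2\le\delta^2$.

For the last claim, write $C=U|C|$ and use $(I-|C|)^2\preceq I-C^TC$. ■

Call a matrix *online* if its $t$'th column is known at time $t$. A symmetric matrix is an *online kernel* if its $(s,t)$ entry is known at time $\max(s,t)$.

**Observation 2** *By incremental Cholesky factorization, a positive semidefinite online kernel of rank at most $\ell$ equals $Y^TY$ for an online matrix $Y$ with $\ell$ rows.*

**Observation 3** *An algorithm may replace $x_t$ by pieces $c_jx_t$ with $\sum_jc_j^2=1$, and may insert auxiliary zero columns. If the pieces receive outputs $y^{(j)}$, it returns $\sum_jc_jy^{(j)}$. This merging multiplies input and output on the right by the same isometry, so it does not increase their distance.*

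In particular, a column can be *fed continuously*: a piece grows until a stated event occurs, and a new piece then begins. We bound the number of events whenever we do this. Inside an algorithm, $X$ denotes the columns processed so far. Vectors indexed by columns are padded with zeros as columns arrive.

## 2. Adaptive Error: A Linear Target Dimension

Suppose first that $\sigma_{k+1}\le1$. The algorithm projects onto a subspace that can rotate as well as grow. Rotations make old outputs inaccurate. When that error becomes large along a pair of singular vectors, we freeze both vectors. This device resembles the stopping projections of Cuculescu (1971).

For a projection $P$ write $P^\perp=I-P$. We use the operator monotone function
$$f(s)=\frac{s}{\sqrt{s+100}}=\frac2\pi\int_0^\infty\frac{s}{s+100+\tau^2}\,d\tau .\tag{1}$$

**Lemma 4** *From a matrix $X'$ and a projection $P$ one can compute a projection $P'$, of rank at least that of $P$, such that:*

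1. *$\|P'^\perp X'\|\le30$;*
2. *every vector in the range of $P$ that is orthogonal to the columns of $X'$ lies in the range of $P'$;*
3. *$\|P'-P\|_*\le\operatorname{tr}\big((P'-P)f(X_*X_*^T)\big)$ whenever $\|X'-X_*\|\le1$.*

**Proof** Put $F=f(X'X'^T)$ and $F_*=f(X_*X_*^T)$. Then $F=\phi(X')X'^T$, where $\phi(X)=X(X^TX+100I)^{-1/2}$ is a contraction.

The map $\phi$ is $1/10$-Lipschitz in spectral norm. To see this, pass to the symmetric dilation $H$ of $X$ and write $\phi(H)=\frac2\pi\int_0^\infty\operatorname{Re}(H+i\sqrt{100+\tau^2})^{-1}d\tau$. The integrand is $(100+\tau^2)^{-1}$-Lipschitz by the resolvent identity.

Since $s\le f(s)^2+100$, every unit vector $v$ satisfies
$$\|X'^Tv\|\le\|Fv\|+10,\qquad \|(F-F_*)v\|\le\|X'^Tv\|/10+1\le\|Fv\|/10+2 .$$

We update $P$ as long as $\gamma=\|FP^\perp\|\ge20$. In that case $\|(F-F_*)P^\perp\|\le\gamma/5$, and one of $P^\perp FP^\perp$ and $PFP^\perp$ has norm at least $0.7\gamma$.

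- In the first case, add the top eigenvector $v$ to the range of $P$. The nuclear movement is 1, and $\operatorname{tr}PF_*$ grows by $v^TF_*v\ge10$.
- In the second case, let $(w,v)$ be the top singular pair, so $w^TF_*v\ge10$. Replace $w$ by $w\cos\theta+v\sin\theta$, where $\tan\theta=1/(\|X'\|+1)$. The nuclear movement is $2\sin\theta$. Since $\|F_*\|\le\|X'\|+1$, the trace grows by at least $19\sin\theta\cos\theta\ge2\sin\theta$.

Each update raises a bounded quantity by at least a fixed amount, so the loop ends. The exit condition gives item 1, and summing over the updates gives item 3. Item 2 holds because $w$ is a multiple of $PFv$. ■

The encoder $W$ has orthonormal rows, followed by unused zero rows, and $P=W^TW$. To move it from $P$ to $P'$, choose principal vectors. These are orthonormal bases $\{w_i\}$ and $\{w_i'\}\cup\{u_j\}$ of the two ranges, with $w_i^Tw_j'=\delta_{ij}\cos\theta_i$ and $Pu_j=0$. The *direct rotation* $W'$ maps $w_i'$ to $Ww_i$ and maps each $u_j$ to an unused coordinate.

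> **Algorithm 1** Constant factor error. The threshold $\lambda$ is a large absolute constant.
>
> $W\leftarrow0$, $\mathcal U\leftarrow\{0\}$, $E\leftarrow$ the empty matrix.
>
> Split the input into pieces of norm at most 1. For each piece $x$:
>
> 1. **Output.** Yield $Wx$ and append a zero column to $E$.
> 2. **Track.** Apply Lemma 4 to $P$ and $X'=P_{\mathcal U}^\perp X$, and let $W'$ be the direct rotation. Set $E\leftarrow E+(W'-W)X$ and $W\leftarrow W'$.
> 3. **Freeze.** Remove from the SVD of $E$ all terms $s_ip_iq_i^T$ with $s_i\ge\lambda$. Let $Q=\sum_iq_iq_i^T$. Extend $W$ minimally by new rows to $W'$ whose row space contains every $Xq_i$. Set $E\leftarrow E+(W'-W)X(I-Q)$ and $W\leftarrow W'$. Add all $W^Tp_i$ and $Xq_i$ to $\mathcal U$.

**Lemma 5** *Algorithm 1 maintains $\|X-W^TY\|=O(\lambda)$. A tracking step changes $E$ by at most $31\|P'-P\|_*$ in nuclear norm.*

**Proof** Before tracking, $\|P^\perp X\|\le31$, and afterwards it is at most 30. For $\theta_i\ne0$,
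$$w_i'-w_i=\tan(\theta_i/2)(v_i+v_i'),\qquad v_i=\frac{w_i'-w_i\cos\theta_i}{\sin\theta_i},\quad v_i'=\frac{w_i'\cos\theta_i-w_i}{\sin\theta_i}.$$
The $v_i$ are orthonormal in the range of $P^\perp$, and the $v_i'$ are orthonormal in the range of $P'^\perp$. Also $\|P'-P\|_*=2\sum_i\sin\theta_i+\#\{u_j\}$. Hence $(W'-W)X$ has the stated nuclear norm bound and has spectral norm at most 93. It follows that $\|E\|\le\lambda+123$ always.

The space $\mathcal U$ stays in the range of $P$, and no update changes $W$ on it. Therefore, once $(p_i,q_i)$ is frozen, $p_i^TE=0$ and $Eq_i=0$ forever. All the frozen $p_i$ are thus orthonormal, and so are all the frozen $q_i$.

The matrix $WX-Y$ is the sum of $E$, the removed terms, and the blocks $(W'-W)XQ$ from the freezing steps. The removed terms together have norm at most $\lambda+123$. The blocks have norm at most 30, occupy different rows, and have mutually orthogonal row spaces. Finally, $X-W^TY=P^\perp X+W^T(WX-Y)$. ■

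**Lemma 6** *If $\sigma_{k+1}\le1$ and $\lambda$ is large enough, Algorithm 1 uses $O(k)$ coordinates.*

**Proof** Let $P_*$ project onto the top $k$ left singular vectors of the entire input. Put
$$X_*=P_{\mathcal U}^\perp P_*X,\qquad A=X_*X_*^T,\qquad \Psi=\operatorname{tr}(P^\perp f(A)).$$
Then $\|X'-X_*\|\le1$ and $\|P^\perp X_*\|\le32$. The latter gives $P^\perp\preceq1025(I+A)^{-1}$.

Let $g(s)=\int_0^sf'(u)/(1+u)\,du$, a bounded increasing function. As a piece arrives continuously, $f(A)$ increases, so
$$d\Psi\le1025\operatorname{tr}\big((I+A)^{-1}df(A)\big)=1025\,d\operatorname{tr}g(A).$$

Next consider adding one vector $u$ from the range of $P$ to $\mathcal U$. This compresses $A$ to $u^\perp$. By interlacing, $\operatorname{tr}g(A)$ falls by at most $\sup g$. For each $\mu>0$, the Schur complement formula shows that $P^\perp A(A+\mu I)^{-1}P^\perp$ changes by a matrix of rank at most one. Its trace therefore grows by at most its new norm, which is at most $1024/\mu$. By (1), $\Psi$ grows by $O(1)$. Enlarging $P$ does not increase $\Psi$.

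Let $N$ be the number of frozen pairs, so $\dim\mathcal U\le2N$. Since $\operatorname{tr}g(A)\le k\sup g$, the total increase of $\Psi$ is $O(k+N)$. By Lemma 4, the total nuclear movement $T$ of the tracking steps is $O(k+N)$, with a constant independent of $\lambda$.

Each frozen pair removes at least $\lambda$ from $\|E\|_*$. Hence $\lambda N\le31T+30N$, which gives $N=O(k)$ for large $\lambda$. The number of coordinates is at most $T+N$. ■

**Theorem 7** *There is a deterministic online algorithm that receives $k$, has target dimension $O(k)$, and satisfies $\operatorname{dist}(X_{1:t},Y_{1:t})=O(\sigma_{k+1}(X_{1:t}))$ for every $t$.*

**Proof** Given $\delta\ge\sigma_{k+1}$, rescaling Algorithm 1 gives distance at most $C_0\delta$ in a fixed dimension $\ell=O(k)$. For $\delta=0$, Observation 2 gives distance zero. We start with $\delta=0$ and maintain distance at most $4C_0\delta$.

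When $\sigma_{k+1}(X_{1:t})>\delta$, set $\delta'=10\sigma_{k+1}(X_{1:t})$. Run a new instance with parameter $\delta'$ on the first $t-1$ columns, obtaining $Y'$. By Lemma 1, some orthogonal matrix $O$ has $\|Y_{1:t-1}-OY'\|\le2(4C_0\delta+C_0\delta')$. From now on, yield the new instance's outputs multiplied by $O$. Until the next restart, the distance is at most $3C_0\delta'+8C_0\delta\le4C_0\delta'$. ■

The algorithm works inside the span of the data seen so far. It therefore also applies when the ambient dimension grows with time.

## 3. Fixed Error: Streams of Bounded Norm

Throughout this section we assume, for known parameters,
$$\sigma_{k+1}\le1-4\varepsilon,\qquad\|X\|\le\beta,\qquad1/\beta\le\varepsilon\le1/8.\tag{2}$$
We will obtain distance at most 1 in dimension $O(k\log^2\beta)$.

Several constructions maintain *rows*. A row consists of its entries on the existing columns, together with a linear rule that gives its entry on each later piece. Its entries on later auxiliary columns are zero. For a vector $f$ in the current row space, $\bar f$ denotes its continuation under these rules.

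The first ingredient is a variant of the Schur method (van der Veen, 1996) with a bound on volume.

**Lemma 8** *There is an online matrix $S$ with $k$ rows such that $\log\det(I+SS^T)=O(k\log\beta)$ and*
$$\|Xz\|^2\le(1-\varepsilon)(\|z\|^2+\|Sz\|^2)\quad\text{for all }z.$$

**Proof** Divide $X$ by $1-2\varepsilon$, so that $\sigma_{k+1}<1-\varepsilon$. It now suffices to obtain the factor $(1+\varepsilon)^2$.

Begin with $\Pi=I$ and no rows, and let $P$ project onto the span of the rows. Feed the input until $\|\Pi X(I-P)\|=1$, with top singular pair $(v,e)$. Then $X^Tv=e+f$, where $f$ is in the row space. Replace $\Pi$ by $\Pi-vv^T$ and append an auxiliary column. Add a row that equals 0 on earlier columns, 1 on the auxiliary column, and $(X^Tv-\bar f)/\varepsilon$ on later columns. Repeat.

After the $i$'th event, $\Pi Xe_i=0$ and $Pe_i=0$ forever. Hence the $e_i$ are orthonormal. Let $z$ be orthogonal to all the rows, and let $z_{(i)}$ be its $i$'th auxiliary entry. Then
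$$v_i^TXz=e_i^Tz-\varepsilon z_{(i)},\qquad\|\Pi Xz\|^2\le\|z\|^2-\sum_i(e_i^Tz)^2 .$$
Thus $\|Xz\|\le(1+\varepsilon)\|z\|$. On the span of the $e_i$ we also get $\|Xz\|\ge(1-\varepsilon)\|z\|$, so there are at most $k$ events.

Up to the order of the columns, the rows form a matrix $[I,S]$. The vector $(-Sz,z)$ is orthogonal to them, which gives the inequality. Each row is within distance $O(\beta/\varepsilon)$ of the span of the earlier rows, which bounds the determinant. Both conclusions survive merging the pieces. ■

The second ingredient represents a row space by an online matrix of small norm. It is related to the online factorizations of Nikolov et al. (2026). It must also honor *requests*. A request is a vector in the span of the past outputs, and all later outputs must be orthogonal to it.

**Lemma 9** *Given an online matrix $A$ with $r$ rows and $N$ requests, one can output an online matrix $F$ that honors the requests and satisfies*
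$$\|F\|\le\tfrac12,\qquad A=HF\quad\text{for some $H$ with}\quad HH^T\preceq\tfrac43I+80AA^T.$$
*The matrix $F$ has $O(r+N+\log\det(I+48AA^T))$ rows.*

**Proof** Maintain an isometry $\Theta$ from $\mathbb R^r$ to the output space, and matrices $G$ and $Z$, initially $I$ and $0$. Feed $A$ continuously. A piece $a$ produces the output $\Theta Ga$ and adds $Gaa^TG^T$ to $Z$.

For a unit vector $w$, the operation Replace$(w,\gamma)$ does three things:

- it subtracts $Zww^TZ/(w^TZw)$ from $Z$, unless $Zw=0$ already;
- it multiplies $G$ on the left by $I+(\gamma-1)ww^T$;
- it redefines $\Theta w$ to be an unused coordinate, keeping $\Theta$ on $w^\perp$.

When $Z$ reaches eigenvalue $1/16$ with eigenvector $w$, call Replace$(w,1/2)$. To honor a request $u$, call Replace$(\Theta^Tu/\|\Theta^Tu\|,2)$, unless $\Theta^Tu=0$. The range of $\Theta$ is then orthogonal to $u$ forever. Whenever a further eigenvalue of $FF^T$ reaches $1/4$, treat its eigenvector as an internal request. That eigenpair is then fixed, so $\|F\|\le1/2$.

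At each replacement put $h=G^{-1}w$, using the old $G$. Let $\Sigma_1$ and $\Sigma_2$ be the sums of $hh^T$ over the calls with $\gamma=1/2$ and $\gamma=2$, and let $n_1,n_2$ count these calls. We keep $H\Theta=G^{-1}$ by giving $H$ the column $h/\gamma$ on each new coordinate. Thus $A=HF$ and
$$HH^T=I+4\Sigma_1+\tfrac14\Sigma_2,\qquad 0\prec G^{-1}G^{-T}=I+3\Sigma_1-\tfrac34\Sigma_2 .$$
The matrix $G^{-1}ZG^{-T}$ gains $aa^T$ from each piece. It loses $hh^T/16$ at a call of the first type and does not increase at a call of the second type. Hence $\Sigma_1\preceq16AA^T$, and the bound on $HH^T$ follows.

Taking determinants gives $4^{n_1-n_2}\le\det(I+48AA^T)$. Each call removes trace at most $1/16$ from $Z$, so $\|F\|_F^2\le(r+n_1+n_2)/16$. There are at most $4\|F\|_F^2$ internal requests, and so $n_2\le N+(r+n_1+n_2)/4$. These inequalities bound the number of rows, which is $r+n_1+n_2$. Merging the pieces preserves all the conclusions. ■

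Algorithm 2 maintains a matrix of rows $A$, each row having its own auxiliary column. It also maintains an *active* subspace $\mathcal A$ of the row space, with projection $P$. We set $c=1/20$. With $c=0$, the stopping rule would be that of Karnin and Liberty.

> **Algorithm 2** Postponed commitment
>
> $\Pi\leftarrow I$. Let $A$ be $I_k$ on $k$ auxiliary columns, continued by the matrix $S$ of Lemma 8. Let $\mathcal A$ be its row space.
>
> Feed the columns of $X$ and $S$ together, continuously. Pass the columns of $A$ to Lemma 9, which produces $F$.
>
> Whenever a unit vector $e$ has $\|\Pi Xe\|=1+c\|Pe\|$, **commit**:
>
> 1. Set $v=\Pi Xe/\|\Pi Xe\|$ and $f=cPe/\|Pe\|$. Issue the request $Fe$.
> 2. Set $\Pi\leftarrow\Pi-vv^T$ and $\mathcal A\leftarrow\mathcal A\cap f^\perp$.
> 3. Append an auxiliary column. Add to $A$ and $\mathcal A$ a row that equals 0 on earlier columns, 1 on this column, and $(X^Tv-\bar f)/\sqrt\varepsilon$ on later columns.
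> 4. Change the rules of $A$ so that $f$ is continued by zeros. Vectors of the row space orthogonal to $f$, including the new row, keep their continuations.

For the analysis, let $\bar X$ be $X$ followed by all the unprocessed input. Let $\bar A$ and $\bar{\mathcal A}$ be the continuations of $A$ and $\mathcal A$ under the current rules.

**Lemma 10** *Algorithm 2 maintains*
$$\|\Pi Xz\|\le\|z\|+c\|Pz\|\quad\text{for all }z,\tag{3}$$
$$\|\Pi\bar Xz\|^2\le(1-\varepsilon)\|z\|^2\quad\text{for }z\perp\bar{\mathcal A}.\tag{4}$$
*At each commitment, $Pe\ne0$ and $X^Tv=e+f$. The vectors $e_i$ are orthonormal and the $f_i$ are orthogonal. After commitment $i$, we always have $\Pi Xe_i=0$ and $Pe_i=Pf_i=0$.*

**Proof** Initially (3) is trivial and (4) is Lemma 8. Feeding preserves (3) by continuity, and splitting a future column does not affect (4).

Consider a commitment. If $Pe=0$, then $e$ contradicts (4). By (3) and Lemma 1 we can write
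$$\Pi X=c\Gamma+E,\qquad \Gamma=\Pi\Gamma P,\qquad\|\Gamma\|,\|E\|\le1.\tag{5}$$
Equality in the triangle inequality forces $Ee=v$ and $\Gamma Pe=\|Pe\|v$. Since both maps are contractions, $E^Tv=e$ and $c\Gamma^Tv=f$. Hence $X^Tv=e+f$.

Write $\Pi'=\Pi-vv^T$. Then $\Pi'\Gamma f=0$, so (3) survives the removal of $f$ from $\mathcal A$. Both $e$ and $f$ are orthogonal to $\mathcal A\cap f^\perp$ and to all rows added later. Also $\Pi'Xe=0$. Every later matrix $E$ in (5) therefore annihilates $e$, and the orthogonality claims follow.

It remains to check (4). Let $(z,z_0)$ be orthogonal to the new $\bar{\mathcal A}$, where $z_0$ is the new auxiliary entry. Then $z_0=-u/\sqrt\varepsilon$, where $u=(\bar X^Tv-e-\bar f)^Tz$ and $\bar f$ is the old continuation. Removing from $z$ its component along $e$ changes neither these conditions nor $\Pi'\bar Xz$, so assume $z\perp e$.

Since $f^Te\ne0$, we can choose $\tau$ with $\bar f^T(z+\tau e)=0$. The old invariant applies to $z+\tau e$ and gives
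$$\|\Pi'\bar Xz\|^2+(\tau+u)^2\le(1-\varepsilon)(\|z\|^2+\tau^2).$$
Finally, $(1-\varepsilon)\tau^2-(\tau+u)^2\le(1-\varepsilon)u^2/\varepsilon=(1-\varepsilon)z_0^2$. ■

**Lemma 11** *There are $N=O(k\log\beta)$ commitments, and $\log\det(AA^T)=O(k\log^2\beta)$.*

**Proof** The first bound uses the determinant argument familiar from online row sampling (Cohen et al., 2016). Let $X_*=P_*X$, with $P_*$ as in Lemma 6. By (3), $\|\Pi X_*\|\le3$, so $\Pi\preceq10(I+X_*X_*^T)^{-1}$. Each piece therefore raises $\|\Pi X_*\|_F^2$ by at most ten times the increase in $\log\det(I+X_*X_*^T)$. The total is $O(k\log\beta)$.

At a commitment, $\|X^Tv\|^2=\|e+f\|^2\ge1+c^2$. So $\|\Pi X_*\|_F^2$ drops by at least $(\sqrt{1+c^2}-1)^2$, which bounds $N$.

For the second bound, follow the volume $\det(\bar A\bar A^T)^{1/2}$. Initially it is $\beta^{O(k)}$ by Lemma 8. At a commitment, let $\mathcal W$ consist of the continuations of the vectors in the old row space that are orthogonal to $f$. The distance $\rho$ from $\bar f$ to $\mathcal W$ is at least $\|f\|=c$. Truncating $\bar f$ multiplies the volume by $c/\rho$. The new row is within distance $1+(\beta+1+\rho)/\sqrt\varepsilon$ of $\mathcal W$. Each commitment thus multiplies the volume by $O(\beta/\sqrt\varepsilon)$. ■

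The next lemma assembles the output. Its last assertion is needed in Section 4.

**Lemma 12** *Under (2), there is an online matrix $Y$ with $O(k\log^2\beta)$ rows and $\operatorname{dist}(X,Y)\le1$. Moreover,*
$$X^TX-Y^TY=U+U^T+B,$$
*where $U$ is upper triangular, $\|Uz\|\le\|Xz\|+2\|z\|$ for all $z$, and $\|B\|\le2$.*

**Proof** In Lemma 9, take $r=O(k\log\beta)$ and treat rows not yet created as zero. By Lemma 11, $F$ has $O(k\log^2\beta)$ rows. On the created rows, the auxiliary columns give $AA^T\succeq I$. Hence the projection $P_A$ onto the row space satisfies
$$\|P_Az\|=\|(AA^T)^{-1/2}HFz\|\le10\|Fz\|.$$

Let $R$ consist of the pieces, each multiplied by the value of $\Pi$ at its arrival. Put $D=X-R$. Using (5) at the end of the stream,
$$R=E_0+B_0,\qquad E_0=\sum_iv_ie_i^T+E,\qquad B_0=\sum_iv_if_i^T+c\Gamma.$$
Lemma 10 gives $\|E_0\|\le1$ and $\|B_0z\|\le c\|P_Az\|\le\|Fz\|/2$. Thus $B_0=C_0F$ for some $C_0$ with $\|C_0\|\le1/2$.

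The matrix $C_1=C_0+E_0F^T$ is a contraction, and $R-C_1F=E_0(I-F^TF)$. Define
$$C=\big[\,C_1,\ (I-C_1C_1^T)^{1/2}\,\big],\qquad Y_0=\binom F0+C^TD .$$
Since $CC^T=I$, we can split $C^TXz-Y_0z$ along the range of $C^T$ and its complement. This gives
$$\|C^TXz-Y_0z\|^2\le\|(I-F^TF)z\|^2+\|Fz\|^2\le\|z\|^2,$$
because $(1-s)^2+s\le1$ on $[0,1]$. So $\operatorname{dist}(X,Y_0)\le1$. Also, $\operatorname{rank}Y_0\le\operatorname{rank}F+N$.

The matrix $Y_0$ depends on the whole stream, but its Gram matrix is an online kernel. Indeed,
$$Y_0^TY_0=F^TF+D^TD+J+J^T,\qquad J=\sum_i(D^Tv_i)(f_i+F^TFe_i)^T,$$
and $D^Tv_i$ vanishes up to commitment $i$, at which point $e_i$ and $f_i$ are known. Observation 2 provides $Y$.

The last assertion holds with $B=R^TR-F^TF$ and
$$U=(I-F^TF)E_0^TD=\sum_i(e_i-F^TFe_i)(D^Tv_i)^T .$$
The request $Fe_i$ ensures that $F^TFe_i$ vanishes after commitment $i$. Hence $U$ is upper triangular. The norm bounds follow from $\|R\|\le1+c$. Merging the pieces and deleting the auxiliary columns preserves all these properties. ■

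## 4. Fixed Error: Arbitrary Streams

Now assume only that $\sigma_{k+1}\le1-4\varepsilon$, with $\varepsilon\le1/8$. We shrink the large singular values, apply Lemma 12, and undo the shrinking. This leaves a small multiplicative distortion, which we correct in the Gram matrix.

We use one classical result (Gohberg and Krein, 1970): triangular truncation has norm $O(p)$ on the Schatten class $S_p$, for $2\le p<\infty$. Taking $p$ of order $\log(2r)$, the triangular part of a rank $r$ matrix $G$ has spectral norm $O(\|G\|\log(2r))$.

Let $b=C'\log(4k)/\varepsilon$ for a large constant $C'$, and let $\beta=b^8$.

> **Algorithm 3** Fixed error. All steps run concurrently.
>
> 1. Compute the upper triangular Cholesky factor $L^TL=I+X^TX/\beta^2$. Put $X^\flat=XL^{-1}$.
> 2. Starting from an empty $V$, feed $X^\flat$ continuously. Whenever $\|(I-VV^T)X^\flat\|=b$, add a top left singular vector of this matrix to $V$. Decompose each piece along the current $V$ and its complement. After merging, this gives $X^\flat=VA+R$ with $A$ and $R$ online.
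> 3. Form $\hat X$ from $R$ by inserting a *marker* column $\beta v$ just before the column during which $v$ entered $V$. Call the other columns *ordinary*. Apply Lemma 12 to $\hat X$, obtaining $\hat Y$.
> 4. Apply Theorem 7 to $RL$, and multiply the result on the right by $L^{-1}$ to obtain $Z$.
> 5. Let $G=\hat X^T\hat X-\hat Y^T\hat Y$. Add $Z^TZ-R^TR$ to its ordinary block to obtain $\tilde G$. Write $\tilde G=T+T^T$ with $T$ upper triangular in order of arrival.
> 6. Listing marker coordinates first, define
> $$M=\binom{AL/\beta}{L},\qquad N=\binom{AL/\beta}{X^{\flat T}X/\beta^2},$$
> $$K=M^T\hat Y^T\hat YM+N^TTM+M^TT^TN+\varepsilon^2I.$$
> 7. Factor $K$ by Observation 2. Yield the output of Theorem 7 on this factor.

We first determine the rank parameters for steps 3 and 4. We have $\|L^{-1}\|\le1$, $\|X^\flat\|\le\beta$ and $\sigma_{k+1}(X^\flat)\le\sigma_{k+1}$.

Step 2 is a continuous form of the algorithm of Karnin and Liberty. Before merging, the row of $R$ along each added $v$ has norm $b$. It is orthogonal to the rows along all the remaining directions, because $v$ is a singular vector when it is added. Hence $\|R\|\le b$.

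Let $m$ be the final number of columns of $V$. Let $\Sigma$ be the best rank $k$ approximation of the final $X^\flat X^{\flat T}$. At all times, $I+\Sigma\succeq(I+X^\flat X^{\flat T})/2$. With $\Pi=I-VV^T$, adding $v$ multiplies $\det(I+\Pi\Sigma\Pi)$ by
$$v^T(I+\Pi\Sigma\Pi)^{-1}v\le2/(1+b^2).$$
This determinant lies between 1 and $(1+\beta^2)^k$, so $m=O(k)$.

Outside the span of $V$, the matrix $\hat X$ agrees with $X^\flat$ up to zero columns, and $RL$ agrees with $X$. Steps 3 and 4 may therefore use a rank parameter $O(k)$. Also $\|\hat X\|\le2\beta$. Thus $\hat Y$ has $\ell_1=O(k\log^2\beta)$ rows, $Z$ has $O(k)$ rows, and
$$\operatorname{dist}(RL,ZL)=O(1),\qquad\|Z\|\le2b.\tag{6}$$

Finally, $K$ is an online kernel. Column $t$ of $M$, and hence of $TM$, is known at time $t$ and supported on coordinates already created. An entry of $N$ is known once its row and its column have both been created.

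**Lemma 13** *The kernel $K$ is positive semidefinite. A factor $X_K$ with $X_K^TX_K=K$ satisfies $\operatorname{dist}(X,X_K)\le1+O(\varepsilon)$ and $\sigma_{\ell_1+k+1}(X_K)\le\sqrt2\,\varepsilon$.*

**Proof** Fix a unit vector $z$. Put $\sigma=\|Xz\|$, $h=Nz$ and $\zeta=(0,L^{-T}z)$. The definition of $L$ gives $Mz=h+\zeta$, and step 2 gives $\hat XM=X$. Since $\|ALz\|\le\sigma+b\|Lz\|\le2\sigma+b$,
$$\|\zeta\|\le1,\qquad\|h\|\le3(\sigma+b)/\beta,\qquad\|\hat X\zeta\|\le b,\qquad\|\hat Xh\|\le\sigma+b.\tag{7}$$
Expanding the definition of $K$,
$$z^TKz=\|\hat YMz\|^2+h^T\tilde Gh+2h^TT\zeta+\varepsilon^2 .$$

We first compare $\tilde G$ with $G$. The ordinary part of $h$ is $h_0=Lz-L^{-T}z$. By (6), $\|Zh_0\|$ and $\|Rh_0\|$ differ by $O(b)$, and their sum is at most $3b\|h\|$. Therefore $|h^T(\tilde G-G)h|=O(b^2\|h\|)$.

Next we bound $T\zeta$, which involves only the ordinary columns of $T$.

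- The ordinary block of $\tilde G$ has rank $O(\ell_1)$ and norm $O(b^2)$. Its triangular part has norm $O(b^2\log(2\ell_1))=O(b^3)$.
- By Lemma 12, the block of $T$ with marker rows and ordinary columns is the corresponding block of $U$ plus a triangular truncation of the corresponding block of $B$. The first has norm at most $b+2$. The block of $B$ has rank at most $m$, so the second has norm $O(\log(4k))$.

Together these give
$$z^TKz=\|\hat YMz\|^2+h^TGh+\varepsilon^2+\eta,\qquad|\eta|=O\big(b^3(\sigma+b)/\beta\big).\tag{8}$$
By Lemmas 12 and 1, after padding $\hat X$ with zero rows, we have $G=\hat X^TE+E^T\hat X-E^TE$ for a contraction $E$.

*Case $\sigma\le b^2$.* By (7), $|h^TGh|+|\eta|=O(b^5/\beta)\le\varepsilon^2$. Thus
$$\|\hat YMz\|^2\le z^TKz\le\|\hat YMz\|^2+2\varepsilon^2 .\tag{9}$$
Moreover, $\|\hat YMz\|$ differs from $\|\hat XMz\|=\sigma$ by at most $\|Mz\|\le1+\varepsilon$.

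*Case $\sigma>b^2$.* Substitute $\|\hat YMz\|^2=\sigma^2-(h+\zeta)^TG(h+\zeta)$ in (8). The term that is quadratic in $h$ cancels:
$$z^TKz-\sigma^2=-2h^TG\zeta-\zeta^TG\zeta+\varepsilon^2+\eta .$$
By (7), $|h^TG\zeta|\le\sigma+b+(b+1)\|h\|$ and $|\zeta^TG\zeta|\le2b+1$. Hence $|z^TKz-\sigma^2|\le2\sigma(1+O(1/b))$. It follows that $z^TKz>0$ and $|\sqrt{z^TKz}-\sigma|\le1+O(1/b)$.

The two cases prove positivity and the distance bound. On a subspace of codimension at most $\ell_1+k$ we have both $\hat YMz=0$ and $\|Xz\|\le\|z\|$. There (9) gives the singular value bound. ■

**Theorem 14** *There is a deterministic online algorithm that receives $k\ge1$, $0<\varepsilon\le1/2$ and $\Delta>0$, and has the following properties on every stream with $\sigma_{k+1}^2\le\Delta$.*

1. *The target dimension is $\ell=O\big(k\log^2(\log(4k)/\varepsilon)\big)$.*
2. *Some isometry $\Phi\in\mathbb R^{(d+\ell)\times\ell}$ satisfies*
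$$\|X-(XY^+)Y\|^2\le\Big\|\binom X0-\Phi Y\Big\|^2\le(1+\varepsilon)\Delta .$$

**Proof** Run Algorithm 3 with a small constant multiple $\varepsilon'$ of $\varepsilon$, scaling the input so that $\sqrt\Delta=1-4\varepsilon'$. Use rank parameter $\ell_1+k$ in step 7. By Lemma 13 and Theorem 7, that step uses $O(\ell_1+k)$ coordinates and adds $O(\varepsilon')$ to the distance. The total distance is $1+O(\varepsilon')$, and Lemma 1 provides $\Phi$. The first inequality holds because $XY^+$ is an optimal linear reconstruction map. ■

## 5. Adaptive Error: A Lower Bound

**Theorem 15** *Let $\varepsilon\le1/16$, and let $d$ be sufficiently large in terms of $k$ and $\varepsilon$. Suppose that a deterministic online algorithm, given no bound on $\sigma_{k+1}$, satisfies $\operatorname{dist}(X,Y)\le(1+\varepsilon)\sigma_{k+1}$ on every input. Then $\ell\ge k/(72\varepsilon)$.*

**Proof** Assume $\ell<k/(72\varepsilon)$. Put $\tau^2=16\varepsilon$ and $\lambda_j^2=(1+\tau^2)^j$.

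In round $j$, present $\ell+k+1$ orthogonal vectors of length $\lambda_j$ in unused directions. Let $Y_0$ contain all the outputs so far. There is a matrix $Z$ with $k$ orthonormal columns, supported on the new inputs, such that $Y_0Z=0$. Present the $k$ columns of $\tau XZ$, and call their outputs $Y_1$. At this point $\sigma_{k+1}=\lambda_j$.

Take a unit vector $\alpha\in\mathbb R^k$ and a vector $w$ with $\|w\|\le1/2$. To bound $\|Y_1\alpha+Y_0w\|$ from below, we may assume $Z^Tw=0$. Applying the guarantee to $z=(Z\alpha/\tau+w,\ \alpha)$ gives
$$\|Y_1\alpha+Y_0w\|\ge\frac{\lambda_j}\tau\Big(1+\tau^2-(1+\varepsilon)\sqrt{1+5\tau^2/4}\Big)\ge\frac{\lambda_j\tau}4 .$$
With $\mu_j=\lambda_j^2\tau^2/4$, it follows that
$$\alpha^TY_1^T(Y_0Y_0^T+\mu_jI)^{-1}Y_1\alpha=\min_w\big(\|w\|^2+\|Y_1\alpha+Y_0w\|^2/\mu_j\big)\ge\tfrac14 .$$
Round $j$ therefore multiplies $\det(YY^T+\mu_jI)$ by at least $(5/4)^k$.

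The $\mu_j$ increase, and $\|Y\|\le4\lambda_J$ after $J$ rounds. Hence
$$(5/4)^{kJ}\le\big(68(1+\tau^2)^J/\tau^2\big)^\ell .$$
This fails for large $J$, because $\ell\tau^2<2k/9<k\ln(5/4)$. ■

**Possible improvements:** We do not know the optimal dependence on $\varepsilon$ in Theorem 14. Its $\log\log k$ term comes only from triangular truncation, and is absorbed when $\varepsilon\le1/\log(4k)$. We have not given an adaptive algorithm that matches Theorem 15, nor efficient implementations of the algorithms above.
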